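# ECHO EXPONENTS: TASK PRECISION IN NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sensor noise is proportional to the signal, an input that quiets a system also makes it easier to measure. In linear systems, $K$ packets at relative noise $\sigma$ are known to determine a zeroing command to order $\sigma^K$ and the system matrices only to order $\sigma$. We determine the optimal precision of every analytic task in every identifiable analytic system that can be prepared repeatedly. The dynamics and the sensor map may be nonlinear. Away from a closed null set of parameters, the minimax error has order $\sigma^{1+\lambda(K-1)}$, where $\lambda\in[0,1]$ is a rational number given by a sensitivity formula. Every rational value occurs, and one policy is optimal for all tasks. The lower bound allows adaptive packet times and silence. At fixed noise, the same number decides between two regimes: the error after $N$ readings has order $\sigma/\sqrt N$ if $\lambda=0$ and is exponentially small in $N$ if $\lambda>0$.

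## 1 INTRODUCTION

A sensor with one percent error can locate a balance point to many digits, because its absolute error shrinks as balance is approached. *Causal Echoes* (Anonymous, 2027) developed this effect into a minimax theory for unknown linear systems. There, every packet improves a zeroing command by one power of the noise level, while the order of the calibration error never improves.

That theory rests on an exact cancellation identity for linear dynamics. It leaves a general question: given a system and a task, how much precision can cancellation buy, and which experiments obtain it?

We answer this question for analytic systems. Each task has an *echo exponent* $\lambda$, and every packet after the first improves the optimal error by a factor of order $\sigma^\lambda$. The two linear laws are the endpoints $\lambda=1$ and $\lambda=0$. Nonlinear systems realize all rational values between them.

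We begin with a two-channel example, then state the general law and its fixed-noise counterpart. The later sections describe the policies and the converse. Complete proofs are in the appendices.

## 2 THE SIMPLEST CASE: TWO CHANNELS, ONE SENSOR

Consider the one-step system

$$f_u(\theta)=\big(\theta_1-u_1,\ (\theta_2-u_2)^3\big),\qquad Y=f_u(\theta)+\sigma\|f_u(\theta)\|Z,$$

where $u\in[0,1]^2$, $Z\sim\mathcal N(0,I)$, and $\theta$ lies in a closed ball inside $(0,1)^2$. The zeroing command is $u=\theta$.

**The core result.** With $K$ packets, the optimal errors have orders

$$\underbrace{\sigma^{K}}_{\text{first command entry}},\qquad \underbrace{\sigma^{(K+2)/3}}_{\text{second command entry}}.\tag{1}$$

With a separate sensor on each channel, both orders would be $\sigma^K$.

### 2.1 The best experiment is detuned

Here is the informal calculation behind (1). After $k$ packets, the first channel can be cancelled to order $\sigma^k$. Offset the second input by $h$. The second channel then has slope of order $h^2$, and the noise has order $\sigma(\sigma^k+h^3)$. The best offset is $h=\sigma^{k/3}$, which gives error $\sigma^{1+k/3}$. The useful experiment therefore stays deliberately away from the estimated null.

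### 2.2 An inaccurate model can choose accurate experiments

For $k>1$, the error in $\theta_2$ is much larger than $\sigma^k$, but its cube is smaller. The fitted model thus predicts the size of every output as well as a model with parameter error $\sigma^k$ would. These sizes determine the noise in the next experiments. Our main step is to prove this property for general analytic systems.

## 3 ANALYTIC SYSTEMS AND THEIR OBSERVATIONS

Let $\mathcal O\subset\mathbb R^d$ be open and connected, and let $U$ be a compact semialgebraic set of experiments. The map $(\theta,u)\mapsto f_u(\theta)\in\mathbb R^p$ is real-analytic on a neighborhood of $\mathcal O\times U$. Write $\mathcal F$ for the family of *responses* $f_u$ that are not identically zero. A reading of $f\in\mathcal F$ is

$$Y=f(\theta)+\sigma\|f(\theta)\|Z,\qquad Z\sim\mathcal N(0,I_p),\tag{2}$$

with fresh noise and known $\sigma\in(0,1/2]$.

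For example, an experiment may prepare $x_0(\theta)$, apply an input word of bounded length to $x_{t+1}=F(x_t,u_t,\theta)$, and read $h(x_t,\theta)$. The maps $x_0,F,h$ can be arbitrary analytic functions, so partial observation and unknown sensors are included. Coordinatewise sensing is the case $p=1$, with each coordinate treated as a response.

We assume that some finite list of responses has an injective differential at some parameter. By analyticity, it does so outside a closed null set.

**Packets and policies.** A policy takes at most $N$ readings. The sensor sees them privately and sends at most $K$ packets, with arbitrary contents and adaptively chosen times. The actuator selects experiments using packets, silences and random seeds. The estimator uses the same information. A final upload counts as a packet, as in Corollary 2 of Anonymous (2027).

**The task.** A task is a nonconstant analytic map $g:\mathcal O\to\mathbb R^r$. For a compact class $\Theta\subset\mathcal O$ and fixed $1\le q<\infty$, define

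$$R_{K,N}=\inf_{\text{policy},\,\widehat g}\ \sup_{\theta\in\Theta}\|\widehat g-g(\theta)\|_{L^q}.$$

Taking $K=N$ allows feedback after every reading.

**The echo exponent.** Define the size of a response at resolution $t$, and the relative sensitivity in a direction $v$, by

$$|f|_{\theta,t}=\max_{\|z\|\le t}\|f(\theta+z)\|,\qquad S_{\theta,t}(v)=\sup_{f\in\mathcal F}\frac{\|Df(\theta)v\|}{|f|_{\theta,t}}.\tag{3}$$

For almost every $\theta$ and all $v\ne0$, Lemma 5 shows that $S_{\theta,t}(v)\asymp t^{-\ell_\theta(v)}$ as $t\to0$, with $\ell_\theta(v)\in[0,1]\cap\mathbb Q$. Set

$$\lambda(\theta)=\min\{\ell_\theta(v):Dg(\theta)v\ne0\}.\tag{4}$$

Thus $\lambda$ describes the least visible direction that changes the task.

**Regular classes.** Appendices A and D construct an open set $\mathcal O_{\rm reg}\subset\mathcal O$ of full Lebesgue measure on which $\lambda$ is locally constant. A compact class $\Theta$ is *admissible* if it has nonempty interior, lies in one component of $\mathcal O_{\rm reg}$, and has its points separated by the responses. Every regular point is the center of an admissible ball.

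## 4 THE PRECISION LAW

**Theorem 1 (Every task, every packet budget).** *Let $\Theta$ be admissible, with echo exponent $\lambda$. For each $K\ge1$ there is $N_K$ such that, for every fixed $N\ge N_K$ and all sufficiently small $\sigma$,*

$$R_{K,N}\asymp\sigma^{1+\lambda(K-1)}.\tag{5}$$

*The upper bound is attained by $g(\widehat\theta_K)$, where neither the policy nor the fit $\widehat\theta_K$ depends on $g$. Uniformly over $\theta\in\Theta$, the same fit satisfies*

$$\Big\|\sup\{\|f(\theta)\|:f\in\mathcal F,\ f(\widehat\theta_K)=0\}\Big\|_{L^q}\le C\sigma^K,\tag{6}$$

*with $\sup\emptyset=0$. Constants may depend on the system, task, class, $q$, $K$ and $N$.*

**Theorem 2 (Two regimes at fixed noise).** *For an admissible class, there are $N_0,c,C>0$ such that, for all $N\ge N_0$ and $0<\sigma\le1/2$,*

$$\begin{aligned}c\,\sigma/\sqrt N&\le R_{N,N}\le C\,\sigma/\sqrt N&&\text{if }\lambda=0,\\ \sigma^{CN}&\le R_{N,N}\le\sigma^{cN}&&\text{if }\lambda>0.\end{aligned}\tag{7}$$

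*When $\lambda=0$, one packet attains the upper bound.*

**Reading the theorems.** The formula for $\lambda$ involves no noise, policy or packet count, yet it determines the optimal order at every depth. If a second packet does not improve the order, no amount of feedback does. If it does, every later packet gives the same gain, and the task can be learned exponentially fast at fixed noise. No intermediate rate in $N$ occurs on an admissible class.

Equation (6) concerns execution. Any input that zeros the fitted model leaves a true output of order at most $\sigma^K$, even when the input itself is much less accurate, as in (1).

## 5 WHICH TASKS GAIN PRECISION, AND HOW?

### 5.1 Computing the exponent

**Regular nulls give $\lambda=1$.** If $f_u(\theta)=0$, then $|f_u|_{\theta,t}\le Ct$. Hence every direction with $\ell_\theta(v)<1$ satisfies $Df_u(\theta)v=0$ at every null input $u$. By the implicit function theorem, such a direction does not move an interior null at which the input Jacobian is invertible. Any nonconstant task determined by that null has $\lambda=1$.

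The minimum-energy zeroing command of a controllable linear system also has $\lambda=1$ when it is interior to the input set. The terminal state is a surjective affine function of the input word. Its derivative along $v$ vanishes on its zero set, so this derivative is a constant matrix times the function. The zero set, and hence the command, is unchanged to first order.

**Output symmetries give $\lambda=0$.** If $\|Df(\theta)v\|\le C\|f(\theta)\|$ for all $f$, then $\ell_\theta(v)=0$. A similarity of a fully observed linear system that fixes $x_0$ multiplies all responses by one matrix, so it gives such a direction. This is the calibration obstruction of Anonymous (2027).

**Every rational exponent occurs.** Put $s=\theta-u$ and $f_u=(s_1^a,s_2^b)$, with integers $1\le a\le b$ and $\theta$ interior to $U$. Then

$$|f_u|_{\theta,t}\asymp|s_1|^a+|s_2|^b+t^a,\qquad S_{\theta,t}(v)\asymp\max\{|v_1|t^{-1},|v_2|t^{-a/b}\}.$$

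The tasks $\theta_1$ and $\theta_2$ have exponents $1$ and $a/b$. With Theorem 1, this proves (1).

**The directions need not come from coordinates.** For $f_u=(s_1^2,s_2^2,s_3-u_1s_2)$, the plane spanned by $\partial_1$ and $\partial_2+\theta_1\partial_3$ has $\ell=1/2$. Every direction outside it has $\ell=1$. The bracket of the two fields is $\partial_3$, so no nonconstant task is invariant under both. Every task therefore has $\lambda=1/2$ almost everywhere. Examples of this kind are why our proof uses flows.

### 5.2 One policy for all tasks

Measure the discrepancy between two models by

$$\Delta_t(\theta,\theta')=\sup_{f\in\mathcal F}\frac{\|f(\theta')-f(\theta)\|}{|f|_{\theta,t}}.$$

The following statement replaces the linear cancellation identity.

**Proposition 3 (Agreement passes to a finer resolution).** *For each compact subset of $\mathcal O_{\rm reg}$, there are $t_0,\delta_0,C>0$ with the following property. Let $\theta$ lie in that subset, $\|\theta'-\theta\|\le\delta_0t_0$, $0<t\le t_0$ and $0<\delta\le\delta_0$. If $\Delta_t(\theta,\theta')\le\delta$, then:*

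1. $\|g(\theta')-g(\theta)\|\le C\delta t^{\lambda(\theta)}$;
2. $C^{-1}|f|_{\theta,\delta t}\le|f|_{\theta',\delta t}\le C|f|_{\theta,\delta t}$ *for every $f\in\mathcal F$*;
3. $\Delta_{\rho t}(\theta,\theta')\le C\delta/\rho$ *whenever $\delta/\delta_0\le\rho\le1$.*

To test all responses with few readings, we use barycentric spanners (Awerbuch & Kleinberg, 2008). A bounded subset of a finite-dimensional space contains a basis of its span in which every member has coefficients at most two in absolute value. Indeed, choose a basis whose absolute determinant exceeds half the supremum, and apply Cramer's rule.

The policy sends one packet after each stage.

1. **Identify.** In stage one, read a fixed list of responses that embeds $\Theta$ in a bi-Lipschitz way.
2. **Fit.** After stage $k$, let $\widehat\theta_k$ minimize over $\theta'\in\Theta$ the largest relative residual $\|Y-f(\theta')\|/\|f(\theta')\|$ in the record. Use $0/0=0$.
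3. **Redesign.** Let $P_f$ be the Taylor polynomial of $f$ at $\widehat\theta_k$ of degree $k\mu$, where $\mu$ is the system constant in Lemma 4. In stage $k+1$, read the responses in a spanner of $\{P_f/|f|_{\widehat\theta_k,\sigma^k}:f\in\mathcal F\}$.

Stage $k+1$ gives discrepancy of order $\sigma$ at resolution $\sigma^k$. Part 2 of Proposition 3 then supplies the correct weights at resolution $\sigma^{k+1}$. Appendix B carries out this induction, including the Gaussian tails.

## 6 LOWER BOUNDS WITH ADAPTIVE PACKET TIMES

After a packet, the actuator has a fixed list of experiments to run for as long as the sensor stays silent. In any small ball, there is a point where all responses on that list are comparable to their maxima over the ball. Around that point is a ball, smaller by a factor of order $\sigma$, whose parameters the list cannot reliably distinguish.

After $K-1$ stages, a ball of radius of order $\sigma^{K-1}$ survives. In the last stage, we move in the least visible direction that changes the task. This leaves an ambiguity of order $\sigma^{1+\lambda(K-1)}$. Appendix C draws all these points from one finite tree, which turns the adaptive choices into a minimax bound.

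The argument also applies to a single trajectory of bounded length, since each of its readings is a response to the preceding input word.

## 7 FIXED NOISE AND MANY READINGS

At fixed noise, some stages give misleading readings. The Taylor degree in Section 5.2 also grows with the depth. An exponential rate requires a stage of bounded size that can detect an earlier mistake.

Appendix D constructs such a stage. The informative inputs at resolution $t$ can be chosen to vary analytically in a fractional power of $t$. Interpolation in this variable shows that boundedly many readings at one resolution also check all coarser resolutions. The policy refines its estimate when the check passes and discards its latest estimate when the check fails.

## 8 RELATED WORK AND DISCUSSION

**Cancellation and multiplicative sensing.** Anonymous (2027) is the closest work. It supplies the packet model, the linear laws, the similarity obstruction, and the comparison of complete records up to the next packet. Ding et al. (2019) study a known scalar plant with multiplicative sensing. Viewed as estimation, their results give exponential upper and lower bounds for the response $\theta-u$. Our tree argument develops the nested-interval comparisons in these two papers.

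**Design under unequal noise.** Baby et al. (2023) obtain fast rates for linear regression with multiplicative noise and random covariates by repeated reweighting. Weltz et al. (2023) design linear experiments with unknown variances bounded away from zero. Lumbreras & Tomamichel (2024) obtain polylogarithmic regret when noise vanishes at the best action. Wagenmaker et al. (2021) tailor exploration to a task under additive noise, and Lan et al. (2009) obtain stage-dependent rates for change points. We know of no earlier characterization of the rates for general nonlinear responses under relative noise.

**Borrowed tools.** Reweighted spanners appear in Zhu et al. (2022), and backtracking against noise in Feige et al. (1994). Lemma 4 is a standard consequence of the Bautin ideal method (Françoise & Yomdin, 1997). The weighted flow boxes follow Nagel et al. (1985).

**Scope.** Our upper bounds assume repeatable preparation, known $\sigma$, and no process noise or additive floor. They do not subsume the single-trajectory and noise-floor guarantees of Anonymous (2027). The policies may require nonconvex optimization.

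An exceptional parameter set is necessary. Take the responses $2+\theta$ and $\theta^2-u$ for $u\in[0,1]$. The task $g(\theta)=\theta$ has $\lambda=1$ for $0<|\theta|<1$. Nevertheless, $N$ readings cannot reliably distinguish the parameters $\pm c\sigma/\sqrt N$ for small $c$.

## REFERENCES

Anonymous. Causal echoes: Task precision through physical cancellation. Submission to ICLR, 2027.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74, 2008.

D. Baby, A. Das, D. Nagaraj, and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. *COLT*, 2023.

J. Denef and L. van den Dries. p-adic and real subanalytic sets. *Ann. of Math.*, 128, 1988.

J. Ding, Y. Peres, G. Ranade, and A. Zhai. When multiplicative noise stymies control. *Ann. Appl. Probab.*, 29, 2019.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

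J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146, 1997.

Y. Lan, M. Banerjee, and G. Michailidis. Change-point estimation under adaptive sampling. *Ann. Statist.*, 37, 2009.

J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024.

A. Nagel, E. M. Stein, and S. Wainger. Balls and metrics defined by vector fields I: Basic properties. *Acta Math.*, 155, 1985.

L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15, 1986.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

A. Wagenmaker, M. Simchowitz, and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.

J. Weltz, T. Fiez, A. Volfovsky, E. Laber, B. Mason, H. Nassif, and L. Jain. Experimental designs for heteroskedastic variance. arXiv:2310.04390, 2023.

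Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

**Guide to the appendices.**

| Claim | Proof |
|---|---|
| Rational exponents and Proposition 3 | Appendix A |
| Upper bounds in Theorem 1 | Appendix B |
| Lower bounds in both theorems | Appendix C |
| Upper bounds in Theorem 2 | Appendix D |

## A THE GEOMETRY OF RELATIVE SENSITIVITY

On compact parameter boxes, the quantities in (3) are definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. We use three standard facts about this structure (van den Dries, 1986; Denef & van den Dries, 1988; van den Dries & Miller, 1996).

- **(D1)** A bounded definable function of small $t>0$ is a convergent power series in $t^{1/Q}$ for some integer $Q$. Every positive definable function is asymptotic to $ct^a$ with $c>0$ and $a\in\mathbb Q$.
- **(D2)** A definable family of nonempty sets has a definable selection.
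- **(D3)** A definable set has a null boundary. A definable map on an open set is analytic outside a closed null set.

Constants $c,C$ may change between lines. They are always uniform over responses and small resolutions. We decrease $t_0\le1$ when necessary.

### A.1 Analytic families behave like polynomials

**Lemma 4.** *Let $H(z,\omega)$ be analytic near $\{0\}\times\Omega$, with $\Omega$ compact. Put $m_\omega(t)=\max_{\|z\|\le t}\|H(z,\omega)\|$. There are an integer $\mu$ and $t_0>0$ such that, uniformly over $\omega\in\Omega$ and $t\le t_0$:*

*(a) $m_\omega(2t)\le Cm_\omega(t)$, and $t^j\|D_z^jH\|\le Cm_\omega(t)$ on $\|z\|\le t$ for $j=1,2$.*

*(b) For every $j$, $\|D_z^jH\|\le C_jt^{-\mu}m_\omega(t)$ on $\|z\|\le t_0$.*

*(c) For each $n$, there are $c_n>0$ and a finite subset $\mathcal G_n$ of the ball of radius $1/2$ with the following property. For $t\le c_n$ and any $\omega_1,\dots,\omega_n$, some $y\in\mathcal G_n$ satisfies $\|H(ty,\omega_i)\|\ge c_nm_{\omega_i}(t)$ for all $i$.*

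*Proof.* Write $H=\sum_\alpha a_\alpha(\omega)z^\alpha$. The ring of analytic germs at $\omega_0$ is Noetherian. Hence the ideal generated by the components of all $a_\alpha$ is generated by those with $|\alpha|\le\mu$, for some $\mu\ge2$.

Extend this ideal to an ideal $J$ in the ring of germs at $(0,\omega_0)$. Each component of $H$ belongs to $J+(z)^l$ for every $l$, so it belongs to $J$ by Krull's intersection theorem. It is therefore a combination of the finitely many generators with analytic coefficients. A finite cover of $\Omega$ gives one $\mu$ and a fixed neighborhood of $z=0$ on which

$$\|D_z^jH(z,\omega)\|\le C_ja(\omega),\qquad a(\omega)=\max_{|\alpha|\le\mu}\|a_\alpha(\omega)\|.$$

The polynomial $P(y)=\sum_{|\alpha|\le\mu}a_\alpha t^{|\alpha|}y^\alpha$ has supremum norm $\|P\|\ge ct^\mu a(\omega)$ on the unit ball. On $\|y\|\le2$, Taylor's theorem gives

$$\|H(t\,\cdot,\omega)-P\|_{C^2}\le Ct^{\mu+1}a(\omega)\le Ct\|P\|.\tag{8}$$

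Equivalence of norms on polynomials of degree at most $\mu$ now proves (a) and (b).

For $n$ such polynomials of norm one, $\max_{\|y\|\le1/2}\min_i\|P_i(y)\|$ is positive, because $\prod_i\|P_i(y)\|^2$ is a nonzero polynomial. Compactness bounds this maximum below uniformly. The polynomials are uniformly Lipschitz, so a fixed finite net achieves half the bound. Equation (8) gives (c) for small $t$. ∎

### A.2 A weighted frame

**Lemma 5.** *Almost every parameter has a neighborhood with an analytic frame $X_1,\dots,X_d$ and rational weights $\lambda_i\in[0,1]$ such that, uniformly there for small $t$,*

$$S_{\theta,t}\Big(\sum_ix_iX_i(\theta)\Big)\asymp\|x\|_t:=\max_i|x_i|t^{-\lambda_i}.\tag{9}$$

*Each $X_ig$ is identically zero or nowhere zero on this neighborhood, and $\lambda=\min\{\lambda_i:X_ig\ne0\}$.*

*Proof.* Fix $\theta$ where the list assumed in Section 3 has an injective differential. Then $S_t=S_{\theta,t}$ is a norm and is nonincreasing in $t$. Lemma 4(a) gives $S_t(v)\le C\|v\|/t$. By (D1), $S_t(v)\sim c_vt^{-\ell(v)}$ for $v\ne0$, with rational $\ell(v)\in[0,1]$.

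The sets $\{\ell\le a\}\cup\{0\}$ are subspaces by the triangle inequality. Choose a basis adapted to this flag, and set $\lambda_i=\ell(X_i)$. Then

$$\ell\Big(\sum_ix_iX_i\Big)=\max\{\lambda_i:x_i\ne0\}.$$

The norms $\Psi_t(x)=S_t(\sum_ix_it^{\lambda_i}X_i)$ are uniformly bounded on the unit ball. By (D1), they converge pointwise, and hence locally uniformly, to a seminorm $\Psi_0$.

Let $\Lambda=\operatorname{diag}(2^{-\lambda_i})$. Monotonicity gives $\Psi_{2t}(\Lambda x)\le\Psi_t(x)$, so $\Lambda$ preserves $\ker\Psi_0$. If this kernel were nontrivial, it would contain an eigenvector $x$, supported on a single weight $a$. But such a vector has

$$\Psi_0(x)=\lim_{t\to0}t^aS_t\Big(\sum_ix_iX_i\Big)>0.$$

Thus $\Psi_0$ is a norm, which proves (9) at the fixed parameter.

For uniformity, fix a compact rational box, rational weights and an integer $j$. Consider the parameters in the box at which some basis satisfies (9), with constants $j^{\pm1}$, for all $t\le1/j$. This set is definable. Countably many such sets cover almost all of $\mathcal O$, and by (D3) so do their interiors.

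On each interior, (D2) selects a basis, and (D3) makes it analytic off a closed null set. Locally, also remove the zeros of each $X_ig$ that is not identically zero. At least one such function exists because $g$ is nonconstant. Equations (4) and (9) give the formula for $\lambda$. ∎

We retain only parameters where the list from Section 3 has an injective differential. Appendix D.1 removes one further null set to obtain $\mathcal O_{\rm reg}$.

### A.3 Transport along the frame

Work on a ball whose closure lies in a neighborhood from Lemma 5. Let $\Phi_\theta(x)$ be the time-one flow of $\sum_ix_iX_i$ from $\theta$. For small $x$, it is analytic in $(\theta,x)$ and is a chart around $\theta$, with uniform bounds. Since $0\le\lambda_i\le1$,

$$\|x\|_\infty\le\|x\|_t\le\|x\|_\infty/t,\qquad\|x\|_{\rho t}\le\|x\|_t/\rho\quad(0<\rho\le1).\tag{10}$$

Call $\mathcal E\subset\mathcal F$ *complete at $(\theta,t)$* if restricting the supremum in (3) to $\mathcal E$ loses at most a factor $2d$ for every $v$. The whole family is complete. A spanner of the linear forms $v\mapsto\langle e,Df(\theta)v\rangle/|f|_{\theta,t}$, with $\|e\|=1$, gives a complete set of at most $d$ responses.

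**Lemma 6.** *There are $r_0\ge r_1>0$ such that, for $t\le t_0$:*

*(a) If $\|x\|_\infty\le r_0$, the ratio $|f|_{\Phi_\theta(x),t}/|f|_{\theta,t}$ lies between $e^{-C(1+\|x\|_t)}$ and $e^{C(1+\|x\|_t)}$.*

*(b) If $\mathcal E$ is complete at $(\theta,t)$ and $\|x\|_t,\|x'\|_t\le r_1$, then*

$$\sup_{f\in\mathcal E}\frac{\|f(\Phi_\theta(x'))-f(\Phi_\theta(x))\|}{|f|_{\theta,t}}\asymp\|x'-x\|_t.\tag{11}$$

*Proof.* (a) Let $\varphi_\tau$ be the flow of $X=\sum_ix_iX_i$. For small $r_0$ and $0\le\tau\le1$, both $\varphi_\tau$ and its inverse are 2-Lipschitz. The image of $B(\theta,t)$ therefore lies between the balls of radii $t/2$ and $2t$ around $\varphi_\tau\theta$. By Lemma 4(a),

$$m(\tau):=\max_{B(\theta,t)}\|f\circ\varphi_\tau\|\asymp|f|_{\varphi_\tau\theta,t}.$$

At any point $z$ of that image, (9) gives

$$\|Xf(z)\|\le C\|x\|_t|f|_{z,t}\le C\|x\|_t|f|_{\varphi_\tau\theta,3t}\le C\|x\|_t\,m(\tau).$$

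Hence $|m'|\le C\|x\|_t\,m$ almost everywhere. Integration proves (a).

(b) Put $G=f\circ\Phi_\theta$. By (a), $\|G\|\le C|f|_{\theta,t}$ on the box $\|x\|_t\le r_0$. Fix $\|x\|_t\le r_0/2$ and $v\ne0$. For a small constant $c$, the segment $x+\tau v$, $|\tau|\le c/\|v\|_t$, stays in this box and has Euclidean length at most $2c\sqrt d$.

Apply Lemma 4(a) to $z\mapsto f_u(\Phi_\theta(x+ze))$, with scalar $z$ and compact parameters $(\theta,x,e,u)$, $\|e\|=1$. On the segment above it gives

$$\|D^2G(x)[v,v]\|\le C\|v\|_t^2|f|_{\theta,t}.$$

For $\|x\|_t,\|x'\|_t\le r_1\le r_0/2$, polarization and integration yield

$$\|G(x')-G(x)-DG(0)(x'-x)\|\le Cr_1\|x'-x\|_t|f|_{\theta,t}.$$

By (9) and completeness, the normalized linear terms have supremum comparable to $\|x'-x\|_t$. For small $r_1$, they dominate the remainder. ∎

### A.4 Continuation in the resolution

Equation (11) applies only inside a thin box. The next lemma shows when a model must lie in that box.

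**Lemma 7.** *There is $\delta_0>0$ with the following property. Let $t\le t_*\le t_0$, $\delta\le\delta_0$ and $\|\theta'-\theta\|\le\delta_0t_*$. Suppose that, for every $s\in[t,t_*]$, all members of some complete set at $(\theta,s)$ satisfy*

$$\|f(\theta')-f(\theta)\|\le\delta|f|_{\theta,s}.$$

*Then $\theta'=\Phi_\theta(x)$ with $\|x\|_t\le C\delta$, where $C\delta_0\le r_1/2$.*

*Proof.* The inverse function theorem gives $\theta'=\Phi_\theta(x)$ with $\|x\|_\infty\le C\delta_0t_*$. Thus $\|x\|_{t_*}\le r_1$ for small $\delta_0$. At any $s\in[t,t_*]$ with $\|x\|_s\le r_1$, equation (11) for the pair $0,x$ improves this to $\|x\|_s\le C\delta\le r_1/2$. Since $s\mapsto\|x\|_s$ is continuous, the bound persists down to $t$. ∎

*Proof of Proposition 3.* By a finite cover, it suffices to work on one ball. The discrepancy $\Delta_s$ is nonincreasing in $s$. Lemma 7, with $\mathcal E=\mathcal F$ and $t_*=t_0$, gives $\theta'=\Phi_\theta(x)$ with $|x_i|\le C\delta t^{\lambda_i}$.

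Along this flow, $g$ has derivative $\sum_ix_iX_ig$. Only weights $\lambda_i\ge\lambda$ contribute, which proves part 1. Equation (10) gives $\|x\|_{\delta t}\le C$, so Lemma 6(a) proves part 2. Finally, $\|x\|_{\rho t}\le C\delta/\rho\le r_1$, and (11) proves part 3. ∎

## B THE UPPER BOUND WITH K PACKETS

**The first stage and the fit.** The list from Section 3 is bi-Lipschitz on sufficiently close pairs in $\Theta$. By compactness, finitely many further responses separate the remaining pairs uniformly. This supplies the first-stage list.

The residual criterion is lower semicontinuous, so its minimum is attained. All selections can be made measurable. Each later stage has size at most the dimension of its polynomial space. Let $N_K$ bound the total number of readings, and put $\zeta=1+\max_{i\le N_K}\|Z_i\|$.

If two parameters have relative residual at most $\varepsilon\le1/3$ on a reading of $f$, the triangle inequality gives

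$$\|f(\theta')-f(\theta)\|\le\frac{2\varepsilon}{1-\varepsilon}\|f(\theta)\|\le3\varepsilon\|f(\theta)\|.\tag{12}$$

The truth and every fit have residuals at most $\sigma\zeta$.

In this appendix, write $a\lesssim b$ for $a\le C\zeta^Cb$, where $C$ may depend on $K$. Work on the event $\zeta\le\sigma^{-c}$. Choose $c>0$ small enough that each of the finitely many bounds $C\zeta^C\sigma$ below tends to zero. The first-stage list and (12) give $\|\widehat\theta_k-\theta\|\lesssim\sigma$ for all $k\le K$.

**The induction.** Set $t_k=\sigma^k$ for $k\ge1$, and keep the constant $t_0$. We claim

$$\Delta_{t_{k-1}}(\theta,\widehat\theta_k)\lesssim\sigma\qquad(1\le k\le K).\tag{13}$$

For $k=1$, this follows from the gradient bound in Lemma 4(a).

Suppose (13) holds at $k$. Apply part 2 of Proposition 3 with $\delta=C\zeta^C\sigma$. The resolutions $\delta t_{k-1}$ and $t_k$ differ by at most a factor $C\zeta^C$. Repeated use of the doubling bound in Lemma 4(a) gives

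$$|f|_{\theta,t_k}\lesssim w(f)\lesssim|f|_{\theta,t_k},\qquad w(f):=|f|_{\widehat\theta_k,t_k}.\tag{14}$$

Let $k<K$. The set $\{P_f/w(f)\}$ is bounded by Lemma 4(b). Its spanner gives

$$P_f=\sum_jc_jP_{f_j},\qquad|c_j|\le2w(f)/w(f_j).$$

At either $z=\theta$ or $z=\widehat\theta_{k+1}$, Lemma 4(b) also gives

$$\|f(z)-P_f(z)\|\le C\sigma^{-k\mu}w(f)\|z-\widehat\theta_k\|^{k\mu+1}\lesssim\sigma w(f).$$

For each response read, (12) and (14) imply $\|f_j(\widehat\theta_{k+1})-f_j(\theta)\|\lesssim\sigma w(f_j)$. Combining the three estimates yields, for every $f\in\mathcal F$,

$$\|f(\widehat\theta_{k+1})-f(\theta)\|\lesssim\sigma w(f)\lesssim\sigma|f|_{\theta,t_k}.$$

This is (13) at $k+1$.

**The two losses.** Equation (13) and part 1 of Proposition 3 give

$$\|g(\widehat\theta_K)-g(\theta)\|\lesssim\sigma^{1+\lambda(K-1)}.$$

If $f(\widehat\theta_K)=0$, equation (14) at $k=K$ gives $\|f(\theta)\|\lesssim|f|_{\widehat\theta_K,\sigma^K}\le C\sigma^K$.

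The variable $\zeta$ has all moments. The excluded event has probability smaller than every power of $\sigma$, and both losses are bounded. This proves the upper bound in (5), and (6). ∎

## C LOWER BOUNDS FROM A FINITE TREE

### C.1 Comparing stopped records

Grant the estimator the seeds and all readings through the $K$th packet. If fewer packets are sent, grant it all readings. This record determines everything the estimator could originally observe.

The record has at most $K$ stages. At the start of a stage, the seeds and earlier readings determine the list of experiments to be run under continued silence. The sensor stops this list at a stopping time.

**Lemma 8.** *Consider a tree of depth $K$ and branching at most $b$, whose nodes are labeled by parameters. Each leaf carries two plants in $\Theta$ with task values at least $\Gamma$ apart. Suppose that, for every internal node and every list of at most $n$ responses, some child $\theta'$ satisfies*

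$$\|f(\vartheta)-f(\theta')\|\le\sigma\|f(\theta')\|\tag{15}$$

*for all listed $f$ and all plants $\vartheta$ in that child's subtree. Every policy with at most $K$ stages, $N$ readings and lists of length at most $n$ then has worst-case mean error at least $\Gamma e^{-13pN}/(4b^K)$.*

*Proof.* Define an auxiliary law $\mathsf Q$ on seeds and records. Start at the root. Before each stage, move to the first child satisfying (15) for the current list, and generate that stage's readings from the child's parameter. If the run ends early, extend the path in a fixed way. The resulting leaf is a function of the seeds and record.

Under $\mathsf Q$, the standardized innovations satisfy $\sum_i\|Z_i\|^2\le2pN$ with probability at least $1/2$. Call this event $\mathcal A$.

Fix a leaf, one of its plants $\vartheta$, and a record leading to that leaf. The action, message and stopping rules are the same under $\mathsf P_\vartheta$ and $\mathsf Q$. Only the reading densities contribute to their ratio. If $f(\theta')=0$, equation (15) makes the two reading laws the same point mass. Otherwise, the log density ratio of a reading is

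$$-p\log a+\frac{\|Z\|^2}{2}-\frac{\|Z-h\|^2}{2a^2}\ge-p-4\|Z\|^2-4,$$

where $\|h\|\le1$ and $1/2\le a\le3/2$. Therefore $\mathsf P_\vartheta\ge e^{-13pN}\mathsf Q$ on records in $\mathcal A$ leading to this leaf.

On each such record, the estimator's errors at the leaf's two plants sum to at least $\Gamma$. The risks at the at most $2b^K$ plants thus sum to at least $\Gamma e^{-13pN}/2$. ∎

### C.2 Constructing the tree

Fix $n$ and take an interior point of $\Theta$ as the root. Put $s_k=s_0(\eta\sigma)^k$, with small constants $s_0\le c_n$ and $\eta$. The children of a depth-$k$ node $\theta_k$ are $\theta_k+s_ky$ for $y\in\mathcal G_n$.

Choose $i$ with $\lambda_i=\lambda$ and $X_ig\ne0$. At a leaf $\theta_K$, place the plants

$$\theta_K\qquad\text{and}\qquad\theta_K'=\Phi_{\theta_K}(\eta\sigma s_{K-1}^\lambda e_i).$$

For small $s_0$ and $\eta$, all plants lie in $\Theta$. Their paired task values differ by at least $\Gamma=c\eta\sigma s_{K-1}^\lambda$. Equation (11) gives $\Delta_{s_{K-1}}(\theta_K,\theta_K')\le C\eta\sigma$.

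Along any path, $\theta_K$ and $\theta_{k+1}$ lie in $B(\theta_k,s_k)$ and are at most $s_{k+1}$ apart. Also, $B(\theta_K,s_{K-1})\subset B(\theta_k,2s_k)$. For either leaf plant $\vartheta$, Lemma 4(a) therefore gives

$$\|f(\vartheta)-f(\theta_{k+1})\|\le C\eta\sigma|f|_{\theta_k,s_k}.$$

By Lemma 4(c), some child has $\|f(\theta_{k+1})\|\ge c_n|f|_{\theta_k,s_k}$ for every response on the list. Taking $\eta\le c_n/C$ proves (15). The constants $s_0,\eta$ and $b=|\mathcal G_n|$ depend on $n$ but not on $K$ or $\sigma$.

With $n=N$, Lemma 8 proves the lower bound in (5). With immediate feedback, take $K=N$ and $n=1$. The tree constants are then independent of $N$, so

$$R_{N,N}\ge e^{-CN}\sigma^{1+\lambda(N-1)}\ge\sigma^{C'N}.$$

### C.3 The case $\lambda=0$

Take an interior $\theta$ and $\theta'=\Phi_\theta(\delta e_i)$, where $\lambda_i=0$ and $X_ig\ne0$. Their task values differ by at least $c\delta$ for small $\delta$. Equation (11) holds at every small resolution. Letting $t\to0$ gives

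$$\|f(\theta')-f(\theta)\|\le C\delta\|f(\theta)\|\qquad\text{for all }f.$$

Every reading thus has Kullback–Leibler divergence at most $C\delta^2(p+\sigma^{-2})\le C'\delta^2/\sigma^2$. For $\delta=c\sigma/\sqrt N$, the chain rule bounds the divergence of the entire adaptive record by $1/8$. Pinsker's inequality and two-point testing give $R_{N,N}\ge c'\sigma/\sqrt N$. ∎

## D THE UPPER BOUNDS AT FIXED NOISE

### D.1 A check of bounded size

**Lemma 9.** *Almost every point of a ball from Appendix A.3 has a neighborhood and an integer $M$ with the following property. For $\theta$ in that neighborhood and $t\le1/M$, there is a complete set $\mathcal E(\theta,t)$ of at most $M$ responses such that*

$$\|\theta'-\theta\|\le\frac1M,\qquad\max_{f\in\mathcal E(\theta,t)}\frac{\|f(\theta')-f(\theta)\|}{|f|_{\theta,t}}\le\frac1M\tag{16}$$

*imply $\theta'=\Phi_\theta(x)$ for some $x$ with $\|x\|_t\le r_1$.*

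*Proof.* First fix $\theta$, allowing constants to depend on it. By (D2), choose definable inputs $u_1(s),\dots,u_d(s)$ whose responses are complete at $(\theta,s)$. By (D1), there are integers $Q\ge1$ and $b_j\ge0$ such that $u_j(\tau^Q)$ extends analytically to $\tau=0$ and

$$|f_{u_j(\tau^Q)}|_{\theta,\tau^Q}\asymp\tau^{b_j}\qquad(0<\tau\le\tau_*).\tag{17}$$

Define

$$h_j(\tau)=f_{u_j(\tau^Q)}(\theta')-f_{u_j(\tau^Q)}(\theta).$$

Each of its derivatives on $[0,\tau_*]$ is $O(\|\theta'-\theta\|)$. Hence

$$h_j(\tau)=P_j(\tau)+O(\|\theta'-\theta\|\tau^{b_j}),\qquad\deg P_j<b_j,\tag{18}$$

with $P_j=0$ if $b_j=0$.

Put $a=t^{1/Q}$. Let $\mathcal E(\theta,t)$ consist of the responses to $u_j((ia)^Q)$ for $j\le d$ and $1\le i\le b_j+1$. Those with $i=1$ already form a complete set.

Assume (16). Since $t\le(ia)^Q$, equations (17) and (18) give $\|P_j(ia)\|\le Ca^{b_j}/M$. Lagrange interpolation then gives, for $\tau\ge a$,

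$$\|P_j(\tau)\|\le\frac CMa^{b_j}(\tau/a)^{b_j}=\frac CM\tau^{b_j}.$$

By (18), the same bound holds for $h_j$ on $[a,\tau_*]$. For large $M$, equation (17) verifies the hypotheses of Lemma 7 with $t_*=\tau_*^Q$ and $\delta=C/M$. This proves the assertion at the fixed $\theta$.

For each $M$, the parameters at which the assertion holds for all $t\le1/M$ form a definable set. These sets cover the ball. By (D3), their interiors cover almost all of it. ∎

Define $\mathcal O_{\rm reg}$ as the union of these interiors over a countable cover by such balls. It is open and has full measure.

### D.2 Localization

Spend half the readings on repetitions of the first-stage list, and average the readings of each response. The averages follow (2) with noise level of order $\sigma/\sqrt N$. By (12) and boundedness of $\Theta$, the fit has error at most $C\zeta\sigma/\sqrt N$. Here $\zeta$ is one plus the largest norm of a fixed number of Gaussian vectors. This proves the upper bound for $\lambda=0$, using one packet.

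Now let $\lambda>0$. Cover $\Theta$ by the interiors of finitely many sufficiently small closed balls inside neighborhoods from Lemma 9. The fit selects a ball $B$ containing $\theta$, except with probability $Ce^{-cN/\sigma^2}\le C\sigma^{cN}$. It remains to treat $\theta\in B$, using fresh readings.

### D.3 Refinement with backtracking

Increase $M$ so that $1/M\le\min\{\delta_0,t_0\}$, and take the diameter of $B$ to be a sufficiently small multiple of $M^{-2}$. By averaging a fixed number of repetitions, we may assume that $\sigma$ is below any required constant. Set

$$\varepsilon=\sigma^{1/2},\qquad\rho=\sigma^{1/4},\qquad s_k=\rho^k/M.$$

Maintain a stack $(\vartheta_0,\dots,\vartheta_k)$, initially containing only the center of $B$. In each round, read $\mathcal E(\vartheta_k,s_k)$ and check whether every reading satisfies

$$\|Y-f(\vartheta_k)\|\le w(f)/(2M),\qquad w(f):=|f|_{\vartheta_k,s_k}.$$

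If so, push a parameter in $B$ that minimizes the largest relative residual in this round. Otherwise, pop the top entry unless it is the root.

Call entry $k$ *valid* if $\Delta_{s_k}(\vartheta_k,\theta)\le1/(4M)$. The root is valid by Lemma 4(a) and the choice of $B$. Assign $M$ fresh Gaussian vectors to each round, and call the round *good* if all satisfy $\sigma\|Z\|\le\varepsilon$. For small $\sigma$, rounds are independently bad with probability at most $\sigma$.

**A good round never pops a valid entry.** If the top entry is valid, then $\|f(\theta)\|\le2w(f)$. Its observed discrepancies are at most $(1/(4M)+2\varepsilon)w(f)$, so the check passes.

**A good round pushes only valid entries.** Suppose the check passes. Then $\|Y\|\le3w(f)/2$, and hence $\|f(\theta)\|\le2w(f)$. Let $\vartheta'$ be the new fit. For each response read, the check and (12) give

$$\|f(\theta)-f(\vartheta_k)\|\le\Big(\frac1{2M}+2\varepsilon\Big)w(f),\qquad\|f(\vartheta')-f(\theta)\|\le6\varepsilon w(f).$$

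Both $\theta$ and $\vartheta'$ therefore satisfy (16) around $\vartheta_k$, so both lie in its box at resolution $s_k$. Apply (11) first to the complete set just read and then to $\mathcal F$. This gives $\|f(\vartheta')-f(\theta)\|\le C\varepsilon w(f)$ for every response.

Lemma 6(a) now yields $\Delta_{s_k}(\vartheta',\theta)\le C\varepsilon$. By part 3 of Proposition 3,

$$\Delta_{s_{k+1}}(\vartheta',\theta)\le C\varepsilon/\rho\le1/(4M).$$

Thus the new entry is valid.

**The final estimate.** Run $L\ge cN$ rounds. The number of valid entries minus the number of invalid entries rises by one in every good round. It falls by at most one in a bad round. For small $\sigma$, the probability of more than $L/8$ bad rounds is at most $2^L\sigma^{L/8}\le\sigma^{L/16}$.

Outside this event, the final stack has at least $1+3L/4$ entries. At most $L/8$ are invalid, since only bad rounds push invalid entries. More than half of the entries with $k\ge L/4$ are therefore valid. By part 1 of Proposition 3, each of these valid entries satisfies

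$$\|g(\vartheta_k)-g(\theta)\|\le Cs_k^\lambda\le C\sigma^{\lambda L/16}.$$

Report the coordinatewise median of $g(\vartheta_k)$ over $k\ge L/4$, or $g(\vartheta_0)$ if there are no such entries. The loss is bounded on the failure events, so the $L^q$ error is at most $C\sigma^{cN}$. Since the original noise level is at most $1/2$, increasing $N_0$ and decreasing $c$ absorbs the prefactor. This completes the proof of Theorem 2. ∎
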